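\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sS}{\mathbf{s}}
\newcommand{\sT}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The reverse fractional Young inequality in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bobkov, Madiman and Wang conjectured an extension of the sharp reverse Young inequality to overlapping convolutions. For all $0<r<1$ and $m<M\le 2m$, we determine the best dimension-free constant in the case that compares the convolution powers $f^{\star M}$ and $f^{\star m}$. It is smaller than the conjectured Gaussian constant unless $M=2m$. For identical densities and any hypergraph, with exponents determined by the sizes of the hyperedges, the conjecture is shown to hold up to the factor $c_0^{n(1-r)/r}$, where $c_0=(e\log 2)/2$ is the optimal absolute constant. The same $c_0$ is the optimal constant for approximate monotonicity of the mean volume radius in the law of large numbers for random compact sets. For arbitrary densities and exponents of the form $1/p_{\sS}=1+\sum_{j\in\sS}a_j$ with $a_j>0$, we show that the conjecture holds in all dimensions exactly when the fractional partition is a mixture of ordinary partitions. The same criterion applies to the fractional Brunn-Minkowski inequality for compact sets.
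\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

For a nonnegative function $f$ on $\R^n$ and $p>0$, write $\|f\|_p=(\int f^p)^{1/p}$. Define $p'$ and $C_p$ by
\[
\frac1p+\frac1{p'}=1,\qquad C_p^2=\frac{p^{1/p}}{|p'|^{1/p'}} .
\]
Leindler \cite{Lei} found that Young's inequality changes direction when the exponents fall below $1$. Following Beckner's work \cite{Bec} on the forward inequality, Brascamp and Lieb \cite{BL} obtained the sharp reverse form (see also \cite{Bar}): for nonnegative $f$ and $g$,
\begin{equation}\label{eq:young}
\|f\star g\|_r\ge\Big(\frac{C_pC_q}{C_r}\Big)^n\|f\|_p\|g\|_q,
\qquad \frac1{p'}+\frac1{q'}=\frac1{r'},\quad 0<p,q,r<1 .
\end{equation}
This family contains the Brunn-Minkowski inequality at the end $r\to0$, and the entropy power inequality at the end $r\to1$ \cite{DCT}.

For three or more summands, the entropy power inequality can be refined by allowing the partial sums to overlap. The first such refinement, due to Artstein, Ball, Barthe and Naor \cite{ABBN}, gave the monotonicity of entropy in the central limit theorem; the general form is in \cite{MB,MG}. Bobkov, Madiman and Wang \cite{BMW} proposed that Young's inequality itself can be refined in this way.

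Let $[M]=\{1,\dots,M\}$. A \emph{fractional partition} assigns weights $\beta_{\sS}\ge0$ to the nonempty sets $\sS\subset[M]$ so that $\sum_{\sS\ni j}\beta_{\sS}=1$ for each $j$. The sets of positive weight form its hypergraph. We write $f_{\sS}=\star_{j\in\sS}f_j$ for functions, $A_{\sS}=\sum_{j\in\sS}A_j$ for sets, and $a_{\sS}=\sum_{j\in\sS}a_j$ for numbers. The reverse half of the conjecture of \cite{BMW}, in the fractional form given in Section 3 of that paper, is the following.

\begin{conj}[\cite{BMW}]\label{conj}
Let $\beta$ be a fractional partition of $[M]$, and let $p_{\sS},r\in(0,1)$ satisfy $\sum_{\sS}\beta_{\sS}/p_{\sS}'=1/r'$. Then all probability densities $f_1,\dots,f_M$ on $\R^n$ satisfy
\begin{equation}\label{eq:conj}
C_r^n\|f_{[M]}\|_r\ge\prod_{\sS}\big[C_{p_{\sS}}^n\|f_{\sS}\|_{p_{\sS}}\big]^{\beta_{\sS}} .
\end{equation}
\end{conj}

It is shown in \cite{BMW} that the limit $r\to0$ would give the volume inequality
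\begin{equation}\label{eq:fbm}
|A_{[M]}|^{1/n}\ge\sum_{\sS}\beta_{\sS}|A_{\sS}|^{1/n},
\end{equation}
and hence monotonicity in the law of large numbers for random sets. Both statements are proved there for convex sets. Barthe and Madiman \cite{BM} proved \eqref{eq:fbm} for nonempty compact subsets of the line, and proved in every dimension the weaker inequality without the exponents $1/n$. Positive results for star-shaped sets are in \cite{FLZ}. On the other hand, Fradelizi, Madiman, Marsiglietti and Zvavitch \cite{FMMZ1,FMMZ2} showed that \eqref{eq:fbm} fails for $n\ge12$, even for three copies of one set.

So Conjecture~\ref{conj} cannot hold in full. This leaves three questions: whether it survives for $r$ near $1$, where its limiting form is a theorem; which fractional partitions it survives for; and what the correct constant is when it fails. We answer the first two for the natural exponents and inequalities valid in all dimensions. We answer the third in the case that governs monotonicity in limit theorems.

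In that case all the $f_j$ are equal and $\beta$ is uniform on the sets of size $m$. With $1/p'=m/(Mr')$, the conjecture then reads
\begin{equation}\label{eq:conj-iid}
\|f^{\star M}\|_r\ge\Big(\frac{C_p^{M/m}}{C_r}\Big)^n\|f^{\star m}\|_p^{M/m}.
\end{equation}

\begin{thm}\label{thm:sharp}
Let $0<r<1$ and $m<M\le2m$. Define $p$ and $q$ by $1/p'=m/(Mr')$ and $1/q'=1/(2r')$. Then every probability density $f$ on $\R^n$ satisfies
\[
\|f^{\star M}\|_r\ge K^n\,\|f^{\star m}\|_p^{M/m},
\qquad K=\Big(\frac{C_q^2}{C_r}\Big)^{(M-m)/m}.
\]
No number larger than $K$ has this property for all $n$. If $M<2m$, then $K<C_p^{M/m}/C_r$.
\end{thm}

The constant $K$ is approached by mixtures of measures concentrated near orthogonal subspaces. Its discrepancy from the Gaussian constant is governed by the number
\[
c_0=\min_{0\le\theta\le1}\frac{2^\theta}{1+\theta}=\frac{e\log2}{2}=0.942\ldots
\]

\begin{thm}\label{thm:c0}
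Let $0<r<1$, let $\beta$ be any fractional partition of $[M]$, and let $1/p_{\sS}'=|\sS|/(Mr')$. If $f_1=\dots=f_M$, then \eqref{eq:conj} holds after its right side is multiplied by $c_0^{\,n(1-r)/r}$. No larger constant independent of $n$, $r$, $M$ and $\beta$ can replace $c_0$.
\end{thm}

Next we allow different densities, and ask when no correction is needed. An ordinary partition of $[M]$ is a fractional partition with weights $0$ and $1$. Call $\beta$ a \emph{mixture of partitions} if it is a convex combination of these. For instance, the uniform fractional partition on the sets of size $m$ is such a mixture only when $m$ divides $M$.

\begin{thm}\label{thm:which}
Let $\beta$ be a fractional partition of $[M]$ and let $a_1,\dots,a_M>0$. Put $1/p_{\sS}=1+a_{\sS}$ and $1/r=1+a_{[M]}$. If $\beta$ is a mixture of partitions, then in every dimension \eqref{eq:conj} holds for all densities and \eqref{eq:fbm} holds for all nonempty compact sets. Otherwise both inequalities fail in every sufficiently large dimension.
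\end{thm}

For these exponents Gaussians give equality in \eqref{eq:conj}, and every $r\in(0,1)$ occurs.

The paper is arranged as follows. Section~\ref{sec:interp} proves an interpolation inequality of Pl\"unnecke type, which supplies the lower bounds. Section~\ref{sec:powers} contains the proofs of Theorems~\ref{thm:sharp} and~\ref{thm:c0}.

In Section~\ref{sec:hyper}, Theorem~\ref{thm:which} is deduced from a construction that realizes a small multiple of any superadditive set function. The Gaussian-measure conjecture of \cite{BMW} is treated there as well.

Section~\ref{sec:random} concerns Minkowski averages of i.i.d.\ random compact sets. We show that the mean volume radius never falls below $c_0$ times an earlier value, and we find the best dimension-free factor for each pair of sample sizes.

Section~\ref{sec:epi} discusses entropy powers and lists what remains open.

\section{An interpolation inequality}
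\label{sec:interp}

All functions below are nonnegative, with finite positive integral. The quantities $\|f\|_p$ may be infinite. It is convenient to parametrize exponents by $\tau=1/p-1=-1/p'$. Put $\|f\|_{(\tau)}=\|f\|_{1/(1+\tau)}$ and
\begin{gather*}
c(\tau)=-\log C_{1/(1+\tau)}=\tfrac12\big[(1+\tau)\log(1+\tau)+\tau\log\tau\big],\\
D_\tau(f)=\log\|f\|_{(\tau)}-n\,c(\tau).
\end{gather*}
By H\"older's inequality, $\log\|f\|_{(\tau)}$ is convex in $\tau$. Inequality \eqref{eq:young} becomes
\begin{equation}\label{eq:super}
D_{\sigma+\tau}(f\star g)\ge D_\sigma(f)+D_\tau(g),\qquad\sigma,\tau>0 .
\end{equation}
The functional $D_\tau$ is additive over tensor products. The Gaussians $\varphi_v(x)=v^{-1/2}e^{-\pi x^2/v}$ on the line satisfy
\begin{equation}\label{eq:gauss}
\varphi_v\star\varphi_{v'}=\varphi_{v+v'},\qquad D_\tau(\varphi_v)=\frac\tau2\log\frac v\tau .
\end{equation}

The next lemma is an $\ell^r$ form of a familiar principle: a fraction of the summands produces at least the same fraction of the growth. For cardinalities this goes back to Pl\"unnecke \cite{Plu}; see \cite{GMR} for different summands and \cite{NNZ} for a recent entropic treatment. For Shannon entropy see \cite{KV,Mad}. Our proof adapts the monotonicity of degrees in Pl\"unnecke's graphs, and averages as in Shearer's lemma (cf.\ \cite{MT}). Norms on $\Z^n$ refer to counting measure, and $u\star f_\emptyset$ means $u$.

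\begin{lem}\label{lem:discrete}
Let $0<\sigma<\tau$ and $\Lambda>0$, and let $u,f_1,\dots,f_m$ be finitely supported on $\Z^n$. Suppose that
\begin{equation}\label{eq:hyp}
\|w\star f_{[m]}\|_{(\tau)}\ge\Lambda\|w\|_{(\tau-\sigma)}
\end{equation}
for all finitely supported $w\ge0$. If $S$ is a random subset of $[m]$ containing each index with probability $\theta$, then
\[
\E\log\|u\star f_S\|_{(\tau)}\ge\theta\log\Lambda+\log\|u\|_{(\tau-\theta\sigma)} .
\]
\end{lem}

\begin{proof}
Let $H$ denote discrete entropy. We use Gibbs' inequality: if $Y$ takes values in the finite support of a function $w$, and $\rho\ge0$, then
\begin{equation}\label{eq:gibbs}
\E\log w(Y)+(1+\rho)H(Y)\le\log\|w\|_{(\rho)},
\end{equation}
with equality when the law of $Y$ is proportional to $w^{1/(1+\rho)}$.

\emph{Step 1: a coupling.} Put $r=1/(1+\tau)$ and $F=f_{[m]}$. Let $\mu$ be the probability distribution proportional to $u^{1/(1+\tau-\theta\sigma)}$. Consider
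\[
\log\|w\star F\|_r-\sum_{y:\,u(y)>0}\mu(y)\log w(y)
\]
on the functions $w$ having the same support as $u$. This expression is unchanged by scaling $w$, so we may impose $\max w=1$. The first term is then at least $\log\|F\|_r$, and the second tends to $+\infty$ if a value of $w$ on the support tends to $0$. Hence there is a minimizer $w$.

Let $g=(w\star F)^{r-1}/\|w\star F\|_r^r$ on the support of $w\star F$, and $g=0$ elsewhere. Differentiating in $\log w(y)$ gives
\[
w(y)\sum_xF(x)g(y+x)=\mu(y).
\]
Therefore
\begin{equation}\label{eq:law}
w(y)\,f_1(x_1)\cdots f_m(x_m)\,g(y+x_1+\dots+x_m)
\end{equation}
is the law of a random vector $(Y,X_1,\dots,X_m)$ in which $Y$ has law $\mu$. Write $X_{\sS}=(X_j)_{j\in\sS}$ and $Y_{\sS}=Y+\sum_{j\in\sS}X_j$, and define
\[
\Psi(\sS)=\E\log u(Y)+\sum_{j\in\sS}\E\log f_j(X_j)+H(Y,X_{\sS})+\tau H(Y_{\sS}).
\]

\emph{Step 2: submodularity.} The form of \eqref{eq:law} shows that, for every $\sS$, the vectors $(Y,X_{\sS})$ and $X_{[m]\setminus\sS}$ are conditionally independent given $Y_{\sS}$. Let $\sS\subset\sT$ and $j\notin\sT$. Since $(Y_{\sS},X_j)$ and $(Y_{\sS\cup\{j\}},X_j)$ determine each other,
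\[
H(Y_{\sS\cup\{j\}})-H(Y_{\sS})=H(X_j\mid Y_{\sS})-H(X_j\mid Y_{\sS\cup\{j\}}),
\]
and likewise for $\sT$. Conditional independence gives
\begin{align*}
H(X_j\mid Y_{\sT})&=H(X_j\mid Y,X_{\sT})\le H(X_j\mid Y_{\sS}),\\
H(X_j\mid Y_{\sS\cup\{j\}})&=H(X_j\mid Y_{\sS\cup\{j\}},X_{[m]\setminus(\sS\cup\{j\})})
\le H(X_j\mid Y_{\sT\cup\{j\}}).
\end{align*}
So the increment at $\sT$ is at most the increment at $\sS$; that is, $H(Y_{\sS})$ is submodular in $\sS$. The joint entropy $H(Y,X_{\sS})$ is also submodular, and hence so is $\Psi$. Adding the elements of $\sS$ in increasing order yields
\[
\Psi(\sS)-\Psi(\emptyset)\ge\sum_{j\in\sS}\big[\Psi([j])-\Psi([j-1])\big].
\]
Averaging over $S$, we get
\begin{equation}\label{eq:shearer}
\E\Psi(S)\ge(1-\theta)\Psi(\emptyset)+\theta\Psi([m]).
\end{equation}

\emph{Step 3: comparison with the norms.} Apply \eqref{eq:gibbs} with $\rho=0$ to $(Y,X_{\sS})$ conditioned on $Y_{\sS}$, and then with $\rho=\tau$ to $Y_{\sS}$. This gives
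\begin{equation}\label{eq:upper}
\Psi(\sS)\le\E\log(u\star f_{\sS})(Y_{\sS})+(1+\tau)H(Y_{\sS})\le\log\|u\star f_{\sS}\|_{(\tau)}.
\end{equation}
If $\sS=[m]$ and $u$ is replaced by $w$, both steps are equalities. Indeed, the conditional laws are then proportional to $w\prod f_j$, and the law of $Y_{[m]}$ is proportional to $(w\star F)^r$. Using \eqref{eq:hyp} and \eqref{eq:gibbs}, we obtain
\begin{align*}
\Psi([m])&=\log\|w\star F\|_{(\tau)}-\E\log w(Y)+\E\log u(Y)\\
&\ge\log\Lambda+\E\log u(Y)+(1+\tau-\sigma)H(Y).
\end{align*}
Also $\Psi(\emptyset)=\E\log u(Y)+(1+\tau)H(Y)$. The right side of \eqref{eq:shearer} is therefore at least
\[
\theta\log\Lambda+\E\log u(Y)+(1+\tau-\theta\sigma)H(Y)
=\theta\log\Lambda+\log\|u\|_{(\tau-\theta\sigma)},
\]
by the choice of $\mu$. Together with \eqref{eq:upper}, this proves the lemma.
\end{proof}

We now pass to $\R^n$ in a way that preserves the sharp constant of \eqref{eq:young}.

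\begin{prop}\label{prop:interp}
Let $0<\sigma<\tau$, and put $\Delta=c(\tau)-c(\tau-\sigma)-c(\sigma)$. Let $S$ be a random subset of $[m]$ containing each index with probability $\theta>0$. Then for functions $u,f_1,\dots,f_m$ on $\R^n$,
\[
\E\log\|u\star f_S\|_{(\tau)}\ge
\log\|u\|_{(\tau-\theta\sigma)}+\theta\log\|f_{[m]}\|_{(\sigma)}+n\theta\Delta .
\]
\end{prop}

\begin{proof}
By monotone convergence and homogeneity, we may assume that all the functions are compactly supported densities. Fix $h>0$ and let $Q=[0,h)^n$. For $v$ on $\R^n$ and $w$ on $\Z^n$, define
\[
v^h(z)=\int_{hz+Q}v\quad(z\in\Z^n),\qquad
\overline w=h^{-n}\sum_zw(z)1_{hz+Q}.
\]
For $\rho>0$ we have $\|\overline w\|_{(\rho)}=h^{n\rho}\|w\|_{(\rho)}$. Jensen's inequality on each cube gives $\|v\|_{(\rho)}\le h^{n\rho}\|v^h\|_{(\rho)}$.

Let $\chi$ be the law of the coordinatewise integer part of a sum of $m+1$ independent uniform points of $[0,1)^n$. Put
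\[
g_1=f_1^h\star\chi,\qquad g_j=f_j^h\quad(j\ge2),\qquad
F_h=\overline{f_1^h}\star\dots\star\overline{f_m^h}.
\]
Then $(\overline w\star F_h)^h=w\star g_{[m]}$. By \eqref{eq:super},
\[
h^{n\tau}\|w\star g_{[m]}\|_{(\tau)}\ge\|\overline w\star F_h\|_{(\tau)}
\ge e^{n\Delta}\|F_h\|_{(\sigma)}\,h^{n(\tau-\sigma)}\|w\|_{(\tau-\sigma)}.
\]
So Lemma~\ref{lem:discrete} applies to $u^h,g_1,\dots,g_m$ with $\Lambda=h^{-n\sigma}e^{n\Delta}\|F_h\|_{(\sigma)}$. Adding $n\tau\log h$ to both sides of its conclusion gives
\[
\E\log\big\|\overline{u^h\star g_S}\big\|_{(\tau)}\ge
\log\big\|\overline{u^h}\big\|_{(\tau-\theta\sigma)}+\theta\log\|F_h\|_{(\sigma)}+n\theta\Delta .
\]

As $h\to0$, we have $\overline{u^h}\to u$ and $F_h\to f_{[m]}$ in $L^1$. The function $\overline{u^h\star g_{\sS}}$ is the convolution of $\overline{u^h}$ with the measure $\sum_zg_{\sS}(z)\delta_{hz}$. For nonempty $\sS$, this measure is obtained from $f_{\sS}(x)\,dx$ by moving mass through distances at most $2m\sqrt n\,h$. Since translation is continuous in $L^1$, it follows that $\overline{u^h\star g_{\sS}}\to u\star f_{\sS}$ in $L^1$.

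All the supports stay in a fixed ball $B$. For functions supported there and $p<1$,
\begin{equation}\label{eq:L1}
\Big|\int v^p-\int\tilde v^p\Big|\le\int|v-\tilde v|^p\le|B|^{1-p}\|v-\tilde v\|_1^p .
\end{equation}
Hence every term converges.
\end{proof}

\section{Convolution powers}
\label{sec:powers}

Fix $\tau=(1-r)/r$ and define
\[
\kappa(x)=c(\tau)-x\,c(\tau/x),\qquad x\ge1 .
\]
The constant conjectured in \eqref{eq:conj-iid} is $e^{n\kappa(M/m)}$. The constant of Theorem~\ref{thm:sharp} is $K=e^{\theta\kappa(2)}$, where $\theta=M/m-1$. Direct calculation gives $\kappa(1)=0$ and
\begin{equation}\label{eq:kappa}
\kappa''(x)=-\frac{\tau}{2x^2}\Big(1+\frac{\tau}{x+\tau}\Big),
\end{equation}
\begin{equation}\label{eq:limits}
\lim_{\tau\to0}\frac{\kappa(x)}\tau=\frac12\log x,\qquad
\lim_{\tau\to\infty}\frac{\kappa(x)}\tau=\log x .
\end{equation}
In particular $\kappa$ is strictly concave. Let $\bar\kappa$ agree with $\kappa$ at the positive integers and be affine between consecutive ones. Then $\bar\kappa$ is concave, and $\bar\kappa<\kappa$ off the integers.

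We begin with the examples. They are a functional version of the unions of convex sets in orthogonal subspaces used in \cite{FMMZ1,FMMZ2}. The convex sets are taken to be Euclidean balls, because in high dimension these are almost extremal for \eqref{eq:young} at all exponents simultaneously.

\begin{prop}\label{prop:example}
Let $m\le M$, and let $\Lambda_n$ be the largest constant such that
\[
\|f^{\star M}\|_{(\tau)}\ge\Lambda_n\|f^{\star m}\|_{(m\tau/M)}^{M/m}
\]
for all $f$ on $\R^n$. Then $\log\Lambda_n\le n\bar\kappa(M/m)+O(\log n)$ as $n\to\infty$, with $m,M,\tau$ fixed.
\end{prop}

\begin{proof}
Tensoring with a Gaussian in fewer than $m$ variables changes the ratio of the two sides by a bounded factor. So we may assume that $n=md$.

Let $b$ be the indicator of the centered ball of volume $1$ in $\R^d$, and let $R$ be its radius. We claim that for each fixed integer $k\ge1$,
\begin{equation}\label{eq:ball}
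\log\|b^{\star k}\|_{(\tau)}\le d\,\kappa(k)+O(\log d).
\end{equation}
To see this, put $p_k=1/(1+\tau/k)$ and
\[
G(x)=\exp\Big\{\frac d{2p_k}\Big(1-\frac{|x|^2}{R^2}\Big)\Big\}\ge b(x).
\]
Since $\pi^{d/2}R^d=\Gamma(d/2+1)$, Stirling's formula gives
\[
\int G^{p_k}=(2e/d)^{d/2}\,\Gamma(d/2+1)=O(\sqrt d).
\]
Moreover $\|G^{\star k}\|_{(\tau)}=e^{d\kappa(k)}\|G\|_{p_k}^k$, by \eqref{eq:gauss} and homogeneity. This proves \eqref{eq:ball}.

Write $\R^n$ as the orthogonal sum of $m$ copies of $\R^d$, and let $\mu_i$ be the measure $b(x)\,dx$ placed in the $i$-th copy. Let $\eta_\epsilon$ be the uniform density on $[-\epsilon,\epsilon]^n$, and put $f_\epsilon=(\mu_1+\dots+\mu_m)\star\eta_\epsilon$. Then
\[
f_\epsilon^{\star N}=\sum_{k_1+\dots+k_m=N}\binom{N}{k_1,\dots,k_m}\,
\mu_1^{\star k_1}\star\dots\star\mu_m^{\star k_m}\star\eta_\epsilon^{\star N}.
\]
Let $\epsilon\to0$. If some $k_i=0$, the corresponding convolution is a density whose support has volume $O(\epsilon^d)$. The integral of its $r$-th power tends to $0$ by H\"older's inequality. If all $k_i\ge1$, the convolution tends in $L^1$ to $b^{\star k_1}\otimes\dots\otimes b^{\star k_m}$, and \eqref{eq:L1} applies.

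For $N=m$, the term $k_1=\dots=k_m=1$ gives
\[
\liminf_{\epsilon\to0}\|f_\epsilon^{\star m}\|_{(m\tau/M)}\ge1 .
\]
For $N=M$, subadditivity of $x\mapsto x^r$ and \eqref{eq:ball} give
\[
\limsup_{\epsilon\to0}\log\|f_\epsilon^{\star M}\|_{(\tau)}
\le d\max\sum_{i=1}^m\kappa(k_i)+O(\log d),
\]
where the maximum is over positive integers with sum $M$. By concavity of $\bar\kappa$, this maximum is at most $m\bar\kappa(M/m)$.
\end{proof}

Thus \eqref{eq:conj-iid} fails in high dimension for every $r\in(0,1)$, unless $m$ divides $M$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\theta=(M-m)/m$ and $F=f^{\star m}$. In Proposition~\ref{prop:interp}, take $u=F$, all $f_j=f$, and $\sigma=\tau/2$. Let $S$ be uniform among the subsets of $[m]$ of size $M-m$. Then $\Delta=\kappa(2)$, so
\[
\log\|f^{\star M}\|_{(\tau)}\ge
\log\|F\|_{(\tau-\theta\tau/2)}+\theta\log\|F\|_{(\tau/2)}+n\theta\kappa(2).
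\]
By convexity, the first two terms on the right add up to at least
\[
(1+\theta)\log\|F\|_{(\tau/(1+\theta))}=\frac Mm\log\|F\|_p .
\]
This is the asserted inequality. Since $\bar\kappa(1+\theta)=\theta\kappa(2)$, optimality follows from Proposition~\ref{prop:example}. The last assertion follows from the strict concavity of $\kappa$.
\end{proof}

The proof determines the best constant in dimension $n$ up to a polynomial factor: $K^n\le\Lambda_n\le n^{O(1)}K^n$ as $n\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:c0}]
We claim that for all $a>0$ and $m\le M$,
\begin{equation}\label{eq:almost}
D_{Ma}(f^{\star M})\ge\frac MmD_{ma}(f^{\star m})+nMa\log c_0 .
\end{equation}
This is trivial if $M=m$. Suppose $m<M\le2m$, and put $\tau=Ma$ and $\theta=M/m-1$. By \eqref{eq:kappa}, the function $\tau\log x-\kappa(x)$ is concave, and it vanishes at $x=1$. Hence
\[
\theta\kappa(2)-\kappa(1+\theta)\ge\tau\big[\theta\log2-\log(1+\theta)\big]\ge\tau\log c_0 ,
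\]
and \eqref{eq:almost} follows from Theorem~\ref{thm:sharp}. In general, write $M=M'+km$ with $m\le M'<2m$. By \eqref{eq:super},
\[
D_{Ma}(f^{\star M})\ge D_{M'a}(f^{\star M'})+kD_{ma}(f^{\star m}).
\]
The case already proved applies to $M'$, and $M'\log c_0\ge M\log c_0$. This gives \eqref{eq:almost}.

Now take $a=(1-r)/(rM)$ and $m=|\sS|$ in \eqref{eq:almost}, and average with the weights $\beta_{\sS}|\sS|/M$, whose sum is $1$. This proves the inequality.

Suppose that a constant $c_1$ works in place of $c_0$. Applying it to the uniform fractional partition on the sets of size $m$, and using the optimality in Theorem~\ref{thm:sharp}, we get
\[
\tau\log c_1\le\theta\kappa(2)-\kappa(1+\theta)
\]
for all $\tau>0$ and all rational $\theta\in(0,1)$. Letting $\tau\to\infty$ and using \eqref{eq:limits} gives $c_1\le2^\theta/(1+\theta)$. Hence $c_1\le c_0$.
\end{proof}

\section{General hypergraphs}
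\label{sec:hyper}

A real function $w$ on the nonempty subsets of $[M]$ is \emph{superadditive} if $w(\sS\cup\sT)\ge w(\sS)+w(\sT)$ whenever $\sS$ and $\sT$ are disjoint. Fix $a_1,\dots,a_M>0$. The reverse Young and Brunn-Minkowski inequalities say that $D_{a_{\sS}}(f_{\sS})$ and $|A_{\sS}|^{1/n}$ are superadditive in $\sS$. We show that, near the equality case and in high dimension, there is no other constraint.

\begin{thm}\label{thm:realize}
Let $w$ be superadditive, and let $\delta>0$ be sufficiently small. There are finite positive combinations $f_1,\dots,f_M$ of centered Gaussians on $\R^n$, and finite unions $A_1,\dots,A_M$ of boxes in $\R^n$, such that for all nonempty $\sS$, as $n\to\infty$,
\[
\frac1nD_{a_{\sS}}(f_{\sS})\to\delta w(\sS),\qquad
|A_{\sS}|^{1/n}\to a_{\sS}+\delta w(\sS).
\]
\end{thm}

\begin{proof}
Each index $j$ will have one component for every set $\sT$ containing it. The components are distorted so that the distortions cancel only when all members of $\sT$ choose $\sT$.

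Let $\R^d=\bigoplus_{\sT}\R^{\sT}$, the sum being over the nonempty $\sT\subset[M]$. Let $\one$ be the vector of ones in $\R^d$, and let $\epsilon=\frac12\min_ja_j$. For $j\in\sT$ put
\[
z_{j,\sT}=\epsilon\Big(1_{\{j\}}-\frac1{|\sT|}1_{\sT}\Big)\in\R^{\sT}\subset\R^d .
\]
A \emph{choice} on $\sS$ is a family $\omega=(\sT_j)_{j\in\sS}$ with $j\in\sT_j\subset[M]$. Set
\[
z_\omega=\sum_{j\in\sS}z_{j,\sT_j},\qquad
w_\omega=\sum_{j\in\sS}\frac{w(\sT_j)}{|\sT_j|}.
\]
The coordinates of $z_\omega$ add up to $0$. Its component in $\R^{\sT}$ is
\[
\epsilon\Big(1_J-\frac{|J|}{|\sT|}1_{\sT}\Big),\qquad J=\{j\in\sS:\sT_j=\sT\},
\]
and this vanishes exactly when $J=\emptyset$ or $J=\sT$. Thus $z_\omega=0$ exactly when there is a partition $P$ of $\sS$ such that each $\sT_j$ is the block containing $j$. In that case $w_\omega=\sum_{\sT\in P}w(\sT)\le w(\sS)$, with equality for $P=\{\sS\}$. Therefore
\begin{equation}\label{eq:consistent}
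\max\{w_\omega:z_\omega=0\}=w(\sS).
\end{equation}
Let $\mathcal G(v)$ be the geometric mean of the coordinates of a positive vector $v\in\R^d$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:inconsistent}
\mathcal G(a_{\sS}\one+z_\omega)<a_{\sS}\qquad\text{if }z_\omega\ne0 .
\end{equation}

Suppose first that $n=Nd$. For a positive vector $v\in\R^d$, let
\[
\varphi[v]=(\varphi_{v_1}\otimes\dots\otimes\varphi_{v_d})^{\otimes N},\qquad
Q[v]=([0,v_1]\times\dots\times[0,v_d])^N .
\]
Define
\begin{align*}
f_j&=\sum_{\sT\ni j}e^{n\delta w(\sT)/|\sT|}\,\varphi[a_j\one+z_{j,\sT}],\\
A_j&=\bigcup_{\sT\ni j}Q\big[(a_j+\delta w(\sT)/|\sT|)\one+z_{j,\sT}\big].
\end{align*}
The vectors in brackets are positive when $\delta$ is small. Expanding over the choices on $\sS$, we have
\[
f_{\sS}=\sum_\omega e^{n\delta w_\omega}\varphi[a_{\sS}\one+z_\omega],\qquad
A_{\sS}=\bigcup_\omega Q[(a_{\sS}+\delta w_\omega)\one+z_\omega].
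\]
The number of choices does not depend on $n$, so only the largest term matters in the limit. By \eqref{eq:gauss},
\begin{align*}
\frac1nD_{a_{\sS}}(f_{\sS})&\to\max_\omega\Big\{\delta w_\omega+
\frac{a_{\sS}}2\log\frac{\mathcal G(a_{\sS}\one+z_\omega)}{a_{\sS}}\Big\},\\
|A_{\sS}|^{1/n}&\to\max_\omega\mathcal G\big((a_{\sS}+\delta w_\omega)\one+z_\omega\big).
\end{align*}
By \eqref{eq:inconsistent}, for small $\delta$ both maxima are attained at choices with $z_\omega=0$. Then \eqref{eq:consistent} gives the stated limits.

For other $n$, fewer than $d$ coordinates remain. Fill them with the factors $\varphi_{a_j}$ and $[0,a_j]$ respectively; this does not affect the limits.
\end{proof}

\begin{cor}\label{cor:all}
Let $b_{\sS}$ be real numbers of either sign.
\begin{enumerate}
\item Suppose that $\sum_{\sS}b_{\sS}D_{a_{\sS}}(f_{\sS})\ge0$ in every dimension, whenever the terms are finite. Then this inequality is a nonnegative combination of instances of \eqref{eq:super}.
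\item Suppose that $\sum_{\sS}b_{\sS}|A_{\sS}|^{1/n}\ge0$ for nonempty compact sets in every dimension, with equality for the cubes $A_j=[0,a_j]^n$. Then this inequality is a nonnegative combination of Brunn-Minkowski inequalities for two sets.
\end{enumerate}
\end{cor}

\begin{proof}
In both cases Theorem~\ref{thm:realize} gives $\sum_{\sS}b_{\sS}w(\sS)\ge0$ for every superadditive $w$. By Farkas' lemma, this functional of $w$ is a nonnegative combination of the functionals $w(\sS\cup\sT)-w(\sS)-w(\sT)$ with $\sS$ and $\sT$ disjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:which}]
For the given exponents, \eqref{eq:conj} says that
\[
D_{a_{[M]}}(f_{[M]})\ge\sum_{\sS}\beta_{\sS}D_{a_{\sS}}(f_{\sS}).
\]
This is unaffected by multiplying the $f_j$ by positive constants, so they need not be normalized. Both this inequality and \eqref{eq:fbm} are classical for an ordinary partition. By averaging, they hold for mixtures of partitions.

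Suppose that $\beta$ is not a mixture of partitions. By separation, there is a set function $v$ such that $\sum_{\sS}\beta_{\sS}v(\sS)>\sum_{\sT\in P}v(\sT)$ for every partition $P$ of $[M]$. Let $w(\sS)$ be the maximum of $\sum_{\sT\in P}v(\sT)$ over the partitions $P$ of $\sS$. Then $w$ is superadditive and $w\ge v$, so
\begin{equation}\label{eq:gap}
\sum_{\sS}\beta_{\sS}w(\sS)>w([M]).
\end{equation}
Since $\sum_{\sS}\beta_{\sS}a_{\sS}=a_{[M]}$, the functions and sets of Theorem~\ref{thm:realize} violate the two inequalities for all large $n$.
\end{proof}

Let $\gamma$ be the standard Gaussian measure on $\R^n$, and $\Phi$ the standard normal distribution function. Let $\lambda_1,\dots,\lambda_M>0$ have sum $1$. The fractional Ehrhard inequality
\begin{equation}\label{eq:ehr}
\Phi^{-1}\circ\gamma\Big(\sum_{j\in[M]}\lambda_jK_j\Big)\ge
\sum_{\sS}\beta_{\sS}\lambda_{\sS}\,
\Phi^{-1}\circ\gamma\Big(\sum_{j\in\sS}\frac{\lambda_j}{\lambda_{\sS}}K_j\Big)
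\end{equation}
is proved in \cite{BMW} for convex sets and conjectured there for Borel sets.

\begin{cor}
Inequality \eqref{eq:ehr} holds for compact sets of positive volume in every dimension if and only if $\beta$ is a mixture of partitions.
\end{cor}

\begin{proof}
For an ordinary partition, \eqref{eq:ehr} follows by iterating the Ehrhard-Borell inequality \cite{Bor}, which is its case of two Borel sets and the partition into singletons. Mixtures follow by averaging.

Conversely, apply \eqref{eq:ehr} to $K_j=\eta A_j/\lambda_j$ and let $\eta\to0$. Define $x$ by $\Phi(-x)=\eta^n(2\pi)^{-n/2}$, so that $x\to\infty$. For a compact set $B$ of positive volume, $\gamma(\eta B)/\Phi(-x)\to|B|$. Since $\Phi(-x+y/x)/\Phi(-x)\to e^y$ for every $y$, we get
\[
\Phi^{-1}\circ\gamma(\eta B)=-x+\frac{\log|B|+o(1)}x .
\]
As $\sum_{\sS}\beta_{\sS}\lambda_{\sS}=1$, inequality \eqref{eq:ehr} implies
\[
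\log|A_{[M]}|^{1/n}\ge\sum_{\sS}\beta_{\sS}\lambda_{\sS}\log\frac{|A_{\sS}|^{1/n}}{\lambda_{\sS}} .
\]
Insert the sets of Theorem~\ref{thm:realize} with $a_j=\lambda_j$. Let $n\to\infty$, divide by $\delta$, and let $\delta\to0$. We obtain $w([M])\ge\sum_{\sS}\beta_{\sS}w(\sS)$ for every superadditive $w$. By \eqref{eq:gap}, $\beta$ must be a mixture of partitions.
\end{proof}

\section{Applications to random sets}
\label{sec:random}

\subsection{Two lemmas}

The first lemma is the limit $r\to0$ of Proposition~\ref{prop:interp}. It combines Pl\"unnecke's inequality for different summands \cite{GMR} with the Brunn-Minkowski inequality. The use of Pl\"unnecke's method for volumes of nonconvex sets appears in Ruzsa \cite{Ruz}.

\begin{lem}\label{lem:sets}
Let $B,A_1,\dots,A_m\subset\R^n$ be nonempty and compact. Put $b=|B|^{1/n}$ and $v=|A_{[m]}|^{1/n}$, and assume $b>0$. If $S\subset[m]$ contains each index with probability $\theta>0$, then
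\[
\E\log|B+A_S|^{1/n}\ge(1-\theta)\log b+\theta\log(b+v).
\]
\end{lem}

\begin{proof}
It suffices to prove this for bounded open sets, since we may pass to open $\epsilon$-neighborhoods and let $\epsilon\to0$. A convolution of indicators of open sets is positive exactly on their Minkowski sum.

Apply Proposition~\ref{prop:interp} to the indicators with $\sigma=\lambda\tau$, where $0<\lambda<1$. Divide by $n\tau$ and let $\tau\to\infty$. For bounded $g$ with bounded support, $\rho^{-1}\log\|g\|_{(\rho)}\to\log|\{g>0\}|$ as $\rho\to\infty$. Also $c(\rho)=\rho\log\rho+O(\log\rho)$. So the left side of the assertion is at least
\[
(1-\theta)\log b+\theta\Big[(1-\lambda)\log\frac b{1-\lambda}+\lambda\log\frac v\lambda\Big].
\]
Now take $\lambda=v/(b+v)$.
\end{proof}

Lemma~\ref{lem:sets} controls logarithms of volumes, whereas the monotonicity proposed in \cite{BMW} concerns the mean of the volume radius itself. The next lemma lets us pass from one to the other with no loss. It is a version, for $U$-statistics, of an entropy inequality underlying the work of Cryan, Guo and Mousa \cite{CGM}.

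\begin{lem}\label{lem:U}
Let $\xi_1,\xi_2,\dots$ be i.i.d., and let $\phi\ge0$ be a bounded measurable function of $\xi_1,\dots,\xi_{N_0}$. For $N\ge N_0$, let $U_N$ be the average of $\phi$ over all permutations of $\xi_1,\dots,\xi_N$. Then $e_N=\E[U_N\log U_N]$ is a convex sequence.
\end{lem}

\begin{proof}
Fix $N\ge N_0+2$. For distinct $i,j\in[N]$, let $x_{ij}=x_{ji}$ be $U_{N-2}$ evaluated on the sample with $\xi_i$ and $\xi_j$ removed. Then $x_i=\frac1{N-1}\sum_{j\ne i}x_{ij}$ is $U_{N-1}$ evaluated with $\xi_i$ removed, and $x=\frac1N\sum_ix_i$ equals $U_N$.

Let $\langle\cdot\rangle$ denote the average over ordered pairs $i\ne j$. The Cauchy-Schwarz inequality gives $\langle x_ix_j\rangle\le x^2$. If $x>0$, then since $y\log(y/z)\ge y-z$,
\[
\langle x_{ij}\log x_{ij}\rangle-2\langle x_i\log x_i\rangle+x\log x
=\Big\langle x_{ij}\log\frac{x_{ij}\,x}{x_ix_j}\Big\rangle
\ge x-\frac{\langle x_ix_j\rangle}x\ge0 .
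\]
Here logarithmic terms with a zero coefficient are read as $0$. If $x=0$, the left side vanishes. Taking expectations gives $e_{N-2}-2e_{N-1}+e_N\ge0$.
\end{proof}

\subsection{The law of large numbers}

Let $A_1,A_2,\dots$ be i.i.d.\ nonempty random compact sets in $\R^n$ with $\E\sup_{x\in A_1}|x|<\infty$. Artstein and Vitale \cite{AV} proved that their Minkowski averages converge almost surely to a convex set. Consider the mean volume radius
\[
R_M=\E\Big|\frac{A_1+\dots+A_M}M\Big|^{1/n}.
\]
This sequence is nondecreasing when the sets are convex \cite{BMW}, but not in general \cite{FMMZ1}. The following theorem says exactly how far it can fall when the dimension is unrestricted.

\begin{thm}\label{thm:lln}
Let $m\le M$, and write $M/m=k+\theta$ with $k$ an integer and $0\le\theta<1$. Then
\[
R_M\ \ge\ \frac{k^{1-\theta}(k+1)^\theta}{k+\theta}\,R_m\ \ge\ c_0R_m .
\]
For each pair $m\le M$, the first factor is the best one valid in all dimensions. The constant $c_0$ is the best one valid in all dimensions and for all $m\le M$.
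\end{thm}

\begin{proof}
Write $v(\sS)=|A_{\sS}|^{1/n}$. We must show that
\begin{equation}\label{eq:goal}
\E v([M])\ge k^{1-\theta}(k+1)^\theta\,\E v([m]).
\end{equation}
For $\theta=0$ this is the Brunn-Minkowski inequality. Assume $\theta>0$ and $\E v([m])>0$.

Divide $[(k+1)m]$ into consecutive blocks $I_1,\dots,I_{k+1}$ of size $m$. Fix $L>0$, and put $V_i=\min\{v(I_i),L\}$ and $\bar V=\E V_1$. The variables
\[
\phi=\frac{V_1+\dots+V_k}{k\bar V},\qquad
\psi=\frac{V_1+\dots+V_{k+1}}{(k+1)\bar V}
\]
are bounded and have mean $1$. By the Brunn-Minkowski inequality,
\[
v([km])\ge k\bar V\phi,\qquad v([km])+v(I_{k+1})\ge(k+1)\bar V\psi .
\]

On the event $\phi>0$, apply Lemma~\ref{lem:sets} to $B=A_{[km]}$ and the sets indexed by $I_{k+1}$. Take $S$ uniform among the subsets of $I_{k+1}$ of size $\theta m$. Multiply the resulting inequality by $\phi$ and take expectations. Permutations of $I_{k+1}$ leave $\phi$ unchanged, so all values of $S$ contribute equally. We obtain
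\begin{equation}\label{eq:tilt}
\E[\phi\log v([M])]\ge\log\big(k^{1-\theta}(k+1)^\theta\bar V\big)
+(1-\theta)\E[\phi\log\phi]+\theta\E[\phi\log\psi].
\end{equation}
The expectations are finite, because $v([M])$ is integrable and both $v([M])$ and $\psi$ dominate a positive multiple of $\phi$.

Define $U_N$ and $e_N$ from $\phi$ as in Lemma~\ref{lem:U}, with $\xi_i=A_i$ and $N_0=km$. Averaging $\phi$ over permutations of the $k+1$ blocks gives $\psi$. Hence $\E[\phi\log\psi]=\E[\psi\log\psi]$, and $U_{(k+1)m}$ is also the symmetrization of $\psi$. By Jensen's inequality and Lemma~\ref{lem:U},
\[
(1-\theta)\E[\phi\log\phi]+\theta\E[\psi\log\psi]
\ge(1-\theta)e_{km}+\theta e_{(k+1)m}\ge e_M .
\]
On the other hand, $v([M])$ is symmetric in $A_1,\dots,A_M$, and $\E U_M=1$. So Jensen's inequality gives
\[
\E[\phi\log v([M])]=\E[U_M\log v([M])]\le\log\E v([M])+e_M .
\]
Insert these two estimates in \eqref{eq:tilt}. The terms $e_M$ cancel, and letting $L\to\infty$ gives \eqref{eq:goal}.

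The quantity $\log(k+\theta)-(1-\theta)\log k-\theta\log(k+1)$ is nonincreasing in $k$, since its derivative in $k$ is nonpositive by convexity of $1/x$. So the factor in the theorem is at least $2^\theta/(1+\theta)\ge c_0$.

For optimality we use the example of \cite{FMMZ1}. Let $n=md$, and let every $A_j$ be the union of the unit cubes of $m$ orthogonal copies of $\R^d$. Then $|A_{[m]}|=1$. The set $A_{[M]}$ is a union of at most $(M+1)^m$ boxes, of volumes $\prod_ik_i^d$ with $k_1+\dots+k_m=M$. Such a product is largest when each $k_i$ is $k$ or $k+1$. Hence $|A_{[M]}|^{1/n}\to k^{1-\theta}(k+1)^\theta$ as $d\to\infty$. Letting $M/m\to1/\log2$ shows that $c_0$ is optimal too.
\end{proof}

\begin{remark}
For consecutive sample sizes the theorem reads
\[
\E|A_{[m+1]}|^{1/n}\ge2^{1/m}\,\E|A_{[m]}|^{1/n}.
\]
The fractional superadditivity of volume \cite{FMMZ2,BM} gives the factor $(1+1/m)^{1/n}$ instead, which tends to $1$ with the dimension. For deterministic sets, Theorem~\ref{thm:lln} needs only the inequalities of Pl\"unnecke and Brunn-Minkowski.
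\end{remark}

\section{Remarks on entropy power inequalities}
\label{sec:epi}

For $0<r<1$, the R\'enyi entropy power of a random vector $X$ with density $f$ is $V_r(X)=\|f\|_r^{2/(n\tau)}$, where $\tau=(1-r)/r$. Let $S_m$ be a sum of $m$ i.i.d.\ random vectors with a density, and let $M=(1+\theta)m$ with $0<\theta<1$. With $p$ as in Theorem~\ref{thm:sharp}, that theorem says that
\[
V_r(S_M)\ge e^{2\theta\kappa(2)/\tau}\,V_p(S_m),
\]
and that the factor is the best one valid in all dimensions. By \eqref{eq:limits}, it tends to $4^\theta$ as $r\to0$ and to $2^\theta$ as $r\to1$.

For the Shannon entropy power, the best factor is $1+\theta$ by \cite{ABBN}, and this is strictly larger than $2^\theta$. So the optimal dimension-free factor jumps at $r=1$. For $m=2$ and $M=3$, it jumps from $\sqrt2$ to $3/2$. One aim of \cite{BMW} was to obtain the entropy power inequalities for overlapping sums as limits of Young inequalities. Our results show that this cannot be done from below $r=1$ with an inequality of the form \eqref{eq:conj-iid} whose constant is the $n$-th power of a number independent of $n$.

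Several questions are not settled here.
\begin{enumerate}
\item For $M>2m$, Proposition~\ref{prop:example} and \eqref{eq:almost} bound the best dimension-free constant from both sides. When $m$ does not divide $M$, we do not know whether it equals $e^{\bar\kappa(M/m)}$. Theorem~\ref{thm:lln} confirms the corresponding value for volumes.
\item We have not determined the best constants for different densities.
\item Our counterexamples need a dimension depending on $r$. They do not decide Conjecture~\ref{conj} in a fixed dimension with $r$ close to $1$, or for log-concave densities.
\item Nothing here concerns the forward half of the conjecture of \cite{BMW}, in which $r>1$.
\end{enumerate}

\end{document}
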